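\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A short proof of the characterization of directionally
collapsible parameters of association}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Simpson's paradox arises when two tables show the same direction of
association and their sum shows another one. Parameters of association for
which this never happens are called directionally collapsible. Rudas proved
that, under two natural assumptions, a parameter of association of $k$ binary
variables is directionally collapsible exactly when it has the sign of a
certain linear contrast of the cell entries. This paper gives a short,
self-contained proof of that theorem. The table is added to its copies in which
the categories of an even number of variables are swapped. The sum has the same
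direction as the table, and its only entries are the two totals that the
contrast compares. The argument needs no decomposition of the table, no lemma
on tables without association, and no continuity.
\end{abstract}

{\small \noindent Keywords: binary contingency table, directional
collapsibility, Simpson's paradox, symmetrization}

\section{Introduction}

This paper is concerned with the reason why only one definition of the
direction of association among binary variables is free from Simpson's paradox.
That pooling two tables may create, remove or reverse an association is a
classical observation, see \cite{yule03} and \cite{simpson51}. Much of the
later work looks for conditions on the distribution or on the design under
which a given parameter survives pooling, see, e.g., \cite{wh78}, \cite{we87}
and \cite{gm87}. One may also ask which parameters keep their sign under
pooling for all data. \cite{rudas10} answered this question for treatment
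selection in $2\times 2$ tables, and \cite{rudas15} answered it for any number
of binary variables, see also Section 4.4 of \cite{rb23}. Subject to a
monotonicity and a symmetry assumption, the direction has to be found by
comparing the total of the cells with an even number of indices equal to $2$
with the total of the other cells. This is Theorem 4 of \cite{rudas15}, the
main result of that paper. (Numbering and comparisons refer to its arXiv
version.)

The original proof, which is the only one for general $k$ known to the present
author, takes the table apart. The smallest entry is subtracted from all cells,
an iterative procedure cancels even cells against odd ones, the remainder is
split into single cells, and the subtracted amount is shared out again to make
all pieces positive. The direction of each type of piece is then determined. To
put the pieces together, a separate theorem, proved by continuity, shows that
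adding a table without association does not change the direction.

The proof given here adds relabelled copies of the whole table instead. All
these copies have the same direction, so directional collapsibility applies to
them as it stands, and none of the constructions just listed is needed. Summing
over a finite group of symmetries is a standard device. In particular, merging
relabelled copies of an electorate is a familiar technique in the axiomatic
theory of voting, where the counterpart of directional collapsibility is the
consistency condition of \cite{smith73} and \cite{young75}. The last step of
the proof uses a constant table with one entry raised. Such tables also occur
in the argument of \cite{rudas15}, and breaking a tie by monotonicity is how
\cite{may52} characterized majority rule. The contribution of this paper is the
observation that one symmetrization reduces every $2^k$ table to a single table
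of this kind.

Section 2 states the assumptions. Section 3 contains the proof, followed by a
supplement showing that it is enough to forbid strict reversals of direction.
Section 4 reviews which parts of the assumptions were used.

\section{Assumptions about parameters of association}

Let $k\ge 1$, and let $T_k=\{1,2\}^k$ be the set of cells of the contingency
table of $k$ binary variables. As in \cite{rudas15}, a distribution is any
function $p$ on $T_k$ with positive real values, whatever its total. A cell is
called even or odd according to the number of $2$'s among its indices, and
there are $2^{k-1}$ cells of each kind. The total of $p$ over the even cells is
denoted by $E(p)$, its total over the odd cells by $O(p)$, and the difference
parameter is
$$
DI_k(p)=E(p)-O(p).
$$

For $A\subseteq\{1,\ldots,k\}$, let $t^A$ be the cell obtained from $t$ by
interchanging $1$ and $2$ in the positions belonging to $A$, and let
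$p^A(t)=p(t^A)$. Thus, $p^A$ is $p$ with the categories of the variables in $A$
swapped.

Let $f_k$ be a real function of the distributions on $T_k$. The direction it
assigns to $p$ is
$$
s(p)=\sgn f_k(p)\in\{-1,0,1\}.
$$
The following three properties are those of \cite{rudas15}.

\medskip
\textbf{Property 1.} The function $f_k$ is continuous, vanishes on the constant
distributions, and increases strictly with the entry in cell $(1,\ldots,1)$.
\qed

\medskip
\textbf{Property 2.} For every distribution $p$ and every
$i\in\{1,\ldots,k\}$, one has $s(p^{\{i\}})=-s(p)$. \qed

\medskip
\textbf{Property 3.} If $p$ and $q$ are distributions with $s(p)=s(q)$, then
$s(p+q)=s(p)$. \qed

\medskip
Property 3 is directional collapsibility. It was originally phrased for the two
layers and the marginal of a table with one more variable. The two formulations
are equivalent, because any two distributions on $T_k$ are the layers of a
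distribution on $T_{k+1}$, and collapsing over the extra variable adds them.

\section{Directional collapsibility and symmetrization}

The result to be proved is Theorem 4 of \cite{rudas15}.

\medskip
\textbf{Theorem 1.} Let $f_k$ have Properties 1 and 2. Then it has Property 3
if and only if
\begin{equation}\label{main}
\sgn f_k(p)=\sgn DI_k(p)\quad\mbox{for every distribution } p.
\end{equation}

\medskip
The whole argument can be seen in a $2\times 2$ table.

\medskip
\textbf{Example 1.} Assume Properties 1, 2 and 3, and consider the identity
$$
\begin{array}{|r|r|}\hline 1&4\\ \hline 2&7\\ \hline\end{array}
\,+\,
\begin{array}{|r|r|}\hline 7&2\\ \hline 4&1\\ \hline\end{array}
\;=\;
\begin{array}{|r|r|}\hline 8&6\\ \hline 6&8\\ \hline\end{array}
\;=\;
\begin{array}{|r|r|}\hline 5&3\\ \hline 3&3\\ \hline\end{array}
\,+\,
\begin{array}{|r|r|}\hline 3&3\\ \hline 3&5\\ \hline\end{array}
\;.
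$$
In both sums, the second term is the first one with the rows and the columns
swapped, so the two terms have the same direction, and so does their sum.
Hence all five tables have the same direction. The fourth one is a constant
table with its $(1,1)$ entry raised, so this direction is positive. \qed

\medskip
\textbf{Proof of Theorem 1.} Since $DI_k(p+q)=DI_k(p)+DI_k(q)$, equation
(\ref{main}) implies Property 3.

Conversely, assume Property 3. For a distribution $p$, let
$$
\bar p=\sum_{A:\ |A|\ \mathrm{even}} p^A .
$$
Every term has direction $s(p)$ by Property 2. Adding the terms one at a time,
Property 3 gives
\begin{equation}\label{same}
s(\bar p)=s(p).
\end{equation}
As $A$ runs over the sets of even size, $t^A$ runs exactly once over the cells
with the same parity as $t$. Therefore,
\begin{equation}\label{totals}
\bar p(t)=E(p)\ \mbox{ for even } t,\qquad
\bar p(t)=O(p)\ \mbox{ for odd } t.
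\end{equation}
By (\ref{same}) and (\ref{totals}), $s(p)$ depends only on $E(p)$ and $O(p)$.

Swapping the categories of one variable multiplies both sides of (\ref{main})
by $-1$, so it may be assumed that $DI_k(p)\ge 0$. Let $\delta$ be $1$ in the
even cell $(1,\ldots,1)$ and $0$ elsewhere, and define the distribution
\begin{equation}\label{raised}
q(t)=\frac{O(p)}{2^{k-1}}+DI_k(p)\,\delta(t).
\end{equation}
Then $O(q)=O(p)$ and $E(q)=O(p)+DI_k(p)=E(p)$, so $s(p)=s(q)$. By Property 1,
$s(q)$ is $0$ if $DI_k(p)=0$, and it is $1$ if $DI_k(p)>0$. This is
(\ref{main}). \qed

\medskip
The rest of this section is a supplement, on which Theorem 1 does not depend.
Property 3 forbids not only the reversal of an association by pooling, but also
its appearance and its disappearance. The same symmetrization shows that no
further parameters are admitted if only reversals are forbidden.

\medskip
\textbf{Theorem 2.} Let $f_k$ have Properties 1 and 2, and suppose that
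$f_k(p+q)\ge 0$ whenever $f_k(p)>0$ and $f_k(q)>0$. Then (\ref{main}) holds.

\medskip
\textbf{Proof.} Let $f_k(p)>0$ and $f_k(q)>0$. For small $\varepsilon>0$,
$p-\varepsilon\delta$ is a distribution, and $f_k$ is positive on it by
continuity. Hence
$$
f_k(p+q)>f_k(p-\varepsilon\delta+q)\ge 0 .
$$
So positive direction is preserved by addition, and by Property 2 the same is
true of negative direction. Consequently, (\ref{same}) holds for every
distribution whose direction is not zero.

As before, it is enough to consider $DI_k(p)\ge 0$. If $DI_k(p)=0$, then
$\bar p$ is constant by (\ref{totals}), so $s(\bar p)=0$, which forces
$s(p)=0$. If $DI_k(p)>0$, take $q$ from (\ref{raised}). Then $\bar p=\bar q$
and $s(q)=1$, so $s(\bar p)=1$, which rules out $s(p)=-1$. Thus, $f_k\ge 0$
wherever $DI_k>0$. For small $\varepsilon>0$ this applies to
$p-\varepsilon\delta$, too, and gives
$f_k(p)>f_k(p-\varepsilon\delta)\ge 0$. \qed

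\section{Discussion}

The proof of Theorem 1 separates the roles of the assumptions. Properties 2 and
3 alone imply that the direction of association depends on a table only through
its even and odd totals. These two totals appear because the even cells and the
odd cells are the two orbits of the group of even swaps. Property 1 is needed
only to read off the direction from them.

For that purpose, a small part of Property 1 is sufficient: a constant table
has no association, and it acquires a positive one when its $(1,\ldots,1)$
entry is raised. Theorem 1 therefore remains true without continuity, and
without monotonicity starting from any other table. In particular, it applies
to decision rules which report a direction only, and no strength of
association.

In this form, the theorem also holds for rules defined only on tables of
positive integer frequencies. Indeed, $p$ may first be replaced by $2^{k-1}p$,
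which has the same direction by Property 3 and the same sign of $DI_k$. After
this, every table in the proof, including (\ref{raised}), has positive integer
entries. Thus, an analyst who accepts the two assumptions cannot find a second
way to avoid Simpson's paradox by using a discontinuous rule, or by requiring
directional collapsibility for observed counts only.

\begin{thebibliography}{99}

\bibitem[Good and Mittal(1987)]{gm87}
Good, I. J. and Mittal, Y. (1987). The amalgamation and geometry of two-by-two
contingency tables. \emph{Annals of Statistics}, 15, 694--711.

\bibitem[May(1952)]{may52}
May, K. O. (1952). A set of independent necessary and sufficient conditions for
simple majority decision. \emph{Econometrica}, 20, 680--684.

\bibitem[Rudas(2010)]{rudas10}
Rudas, T. (2010). Informative allocation and consistent treatment selection.
\emph{Statistical Methodology}, 7, 323--337.

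\bibitem[Rudas(2015)]{rudas15}
Rudas, T. (2015). Directionally collapsible parameterizations of multivariate
binary distributions. \emph{Statistical Methodology}, 27, 132--145.
arXiv:1408.2489.

\bibitem[Rudas and Bergsma(2023)]{rb23}
Rudas, T. and Bergsma, W. (2023). Marginal models: an overview.
arXiv:2304.03380.

\bibitem[Simpson(1951)]{simpson51}
Simpson, E. H. (1951). The interpretation of interaction in contingency tables.
\emph{Journal of the Royal Statistical Society, Ser.~B}, 13, 238--241.

\bibitem[Smith(1973)]{smith73}
Smith, J. H. (1973). Aggregation of preferences with variable electorate.
\emph{Econometrica}, 41, 1027--1041.

\bibitem[Wermuth(1987)]{we87}
Wermuth, N. (1987). Parametric collapsibility and the lack of moderating
effects in contingency tables with a dichotomous response variable.
\emph{Journal of the Royal Statistical Society, Ser.~B}, 49, 353--364.

\bibitem[Whittemore(1978)]{wh78}
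Whittemore, A. S. (1978). Collapsibility of multidimensional contingency
tables. \emph{Journal of the Royal Statistical Society, Ser.~B}, 40, 328--340.

\bibitem[Young(1975)]{young75}
Young, H. P. (1975). Social choice scoring functions. \emph{SIAM Journal on
Applied Mathematics}, 28, 824--838.

\bibitem[Yule(1903)]{yule03}
Yule, G. U. (1903). Notes on the theory of association of attributes in
statistics. \emph{Biometrika}, 2, 121--134.

\end{thebibliography}

\end{document}
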